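# Performance bounds for oracle-based WalkSAT up to the Lovász Local Lemma threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramer, Boes and Eisert train sampling oracles for SAT solvers with a loss derived from the Lovász Local Lemma (LLL). The loss is justified by theorems about the Moser–Tardos algorithm, yet in their experiments it also improves WalkSAT, which flips only one variable per step. We prove that the loss controls WalkSAT as well. Oracle-based WalkSAT is efficient under the LLL condition, and under Shearer's condition with slack, for every rule of selecting violated clauses. In particular, plain WalkSAT needs $O(n)$ expected flips on every $k$-CNF formula in which each variable occurs at most $(2/e-\varepsilon)2^k/k$ times, for large $k$. The constant $2/e$ is optimal. The proof rests on a new local lemma for events that depend on all variables, which we derive by the dimension counting of the quantum LLL.

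## I. Introduction

Two basic stochastic local search (SLS) solvers for SAT differ only in how they repair a violated clause. The Moser–Tardos (MT) algorithm [2] resamples all of its variables, whereas WalkSAT [3, 4] flips one of them at random. Kramer, Boes and Eisert [1] equip both solvers with a learned product distribution, called an *oracle*. They train it with an *LLL loss*, which measures how far the oracle is from satisfying the condition of the Lovász Local Lemma [5].

For the MT algorithm, a small loss gives performance guarantees [2, 6]. The experiments of Ref. [1] show that the same loss also accounts for most of the improvement of WalkSAT. The authors remark that they know of no theoretical reason for this (Appendix E.1 there). We therefore ask: *does an oracle that satisfies the LLL condition make WalkSAT efficient?*

The answer is not clear even for the uniform oracle. The MT analysis uses the $k$ fresh random bits drawn when a clause of width $k$ is repaired, and a WalkSAT step draws only $\log_2 k$ bits. Nor is there a general simulation, since on some formulas MT takes linear time and WalkSAT takes exponential time [7]. We show that the answer is nevertheless yes, with no loss in the LLL criterion.

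### A. Contributions

- We bound the runtime of oracle-based WalkSAT under Shearer's condition [8], in its lopsided form, for every clause selection rule and every initial assignment (Theorem III.1).
- We give guarantees in terms of the LLL loss itself. A loss below $1$ suffices to find a solution, and this constant is optimal. For larger losses we bound the number of clauses left violated (Theorem III.2).
- We determine asymptotically the degree up to which uniform WalkSAT solves all $k$-CNF formulas. It is $2^k/e$ neighbors per clause, or $(2/e)2^k/k$ occurrences per variable (Theorem III.3).
- We show that in the MT algorithm for arbitrary constraints on finite domains, it suffices to resample one random variable of the violated constraint (Theorem III.4).

### B. Related work

*Guarantees for WalkSAT:* The classical worst-case bounds are quadratic for 2-SAT [3] and exponential for $k$-SAT [4]. On random formulas, linear runtime is known up to density $1.63$ for $k=3$ [10] and up to a constant times $2^k/k$ for large $k$ [11]. The closest worst-case result that we know is by Gao, He and Jiang [7]. For 3-CNF, they prove linear runtime with two occurrences per variable and construct superpolynomially hard instances with three.

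*Algorithmic versions of the LLL:* Kolipaka and Szegedy [12] extended the MT analysis to Shearer's condition. More general frameworks [13, 14] allow other repair steps. They do not give our results: with respect to the uniform measure, the charge that Ref. [14] assigns to a WalkSAT step is $1/k$ rather than $2^{-k}$.

*Origins of the techniques:* Maximizing a randomly tilted function is the idea behind the Alexandrov–Bakelman–Pucci maximum principle; see Ref. [15] for a discrete version. Replacing probabilities by dimensions in the LLL is due to Ambainis, Kempe and Sattath [16], and in Shearer's form to Ref. [17]. We also use the Vandermonde argument of the BCH bound and Maurey's tensorization argument [18]. The factor $2$ in the occurrence bound adapts an idea of Gebauer, Szabó and Tardos [9].

## II. Methods

### A. SAT and oracle-based WalkSAT

Let $\phi$ be a CNF formula with $n$ variables and clauses $c_1,\dots,c_m$, where $m\ge1$. The clause $c_j$ has a nonempty variable set $V_j$ and is violated by $x$ exactly when $x_v=b_j(v)$ for all $v\in V_j$. We write $\phi(x)$ for the number of violated clauses.

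An oracle $O$ is a product distribution with marginals $\pi_v(b)\ge\pi_{\min}>0$. Put

$$p_j=\prod_{v\in V_j}\pi_v(b_j(v)),\qquad Q_j=\sum_{v\in V_j}\bigl(1-\pi_v(b_j(v))\bigr).$$

Under $O$, these are the probability that $c_j$ is violated and its expected number of true literals. Let $Q=\max_jQ_j$, which is at most the clause width, and let $Q_{\min}=\min_jQ_j$.

**Oracle-based WalkSAT** (Algorithm 2 of Ref. [1]).

1. Sample $x\sim O$.
2. While $x$ violates a clause, select a violated clause $c_j$, choose $v\in V_j$ with probability $\pi_v(\neg x_v)/Q_j$, and flip $x_v$.

Unless stated otherwise, the selection rule may be randomized and may depend on the entire past. We denote the number of flips by $T$.

For a function $f$ on assignments, let $\mathbb E_vf(x)$ be its mean when $x_v$ is resampled from $\pi_v$, and define

$$\Delta_jf(x)=\sum_{v\in V_j}\bigl(f(x)-\mathbb E_vf(x)\bigr).$$

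If a step at the violated clause $c_j$ takes $x$ to $x'$, then

$$f(x)-\mathbb Ef(x')=\Delta_jf(x)/Q_j. \tag{1}$$

### B. The LLL loss and Shearer's condition

Two clauses *conflict* if they forbid different values of a common variable. Fix any graph on $[m]$ in which conflicting clauses are adjacent. The graph of clauses sharing a variable, used in Ref. [1], is one choice. Let $\Gamma(j)$ be the neighborhood of $j$, and let $\Gamma^+(j)=\Gamma(j)\cup\{j\}$.

For $\mu\in[0,\infty)^m$ and $\delta\ge0$, define

$$\Pi_j=\prod_{i\in\Gamma^+(j)}(1+\mu_i),\qquad M=\sum_j\mu_j,\qquad L_\delta=\sum_j\bigl(e^\delta p_j\Pi_j-\mu_j\bigr)^+ .$$

Then $L=L_0$ is the LLL loss of Ref. [1] in the $1$-norm. The LLL condition is $L=0$, and under it MT needs at most $M$ expected clause resamplings [2].

For $y\in[0,\infty)^m$ and $S\subseteq[m]$, let

$$Z_S(y)=\sum_{I\subseteq S\text{ independent}}\ \prod_{j\in I}(-y_j),\qquad Z(y)=Z_{[m]}(y).$$

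The vector $y$ satisfies *Shearer's condition* if $Z_S(y)>0$ for all $S$. For example, $y^\mu_j=\mu_j/\Pi_j$ satisfies it, with $Z(y^\mu)\ge e^{-M}$ (Appendix A).

### C. A maximum principle

The two propositions below hold for variables with arbitrary finite domains, a clause being a forbidden partial assignment.

Let $w=(w_1,\dots,w_n)$ have independent coordinates. Let $F(w)$ and $g_{v,b}(w_v)$ be any measurable real functions, and put

$$h_j(w)=F(w)+\sum_{v\in V_j}g_{v,b_j(v)}(w_v),\qquad \rho_j(w)=\Pr\bigl[h_j(w')\le h_j(w)\mid w\bigr].$$

Here $w'$ is obtained from $w$ by resampling the coordinates in $V_j$.

**Proposition II.1.**

*(a) If $y$ satisfies Shearer's condition, then $\Pr[\rho_j(w)\ge y_j\text{ for all }j]\ge Z(y)$.*

*(b) For all $\mu$ and $\delta$, we have $\Pr\bigl[\sum_j\ln^+(e^\delta p_j/\rho_j(w))\le2L_\delta\bigr]\ge e^{-M}/2$.*

Informally, the bad event for $c_j$ is that $w$ falls in the lowest $y_j$-quantile of $h_j$, given the coordinates outside $V_j$. Through $F$, this event can depend on every coordinate, so the usual LLL does not apply directly. The proof, in Appendix B, replaces each bad event by a local system of linear equations. The function $F$ enters only afterwards, through the choice of leading terms.

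**Proposition II.2.** *Let $f$ be any real function on assignments.*

*(a) If $y$ satisfies Shearer's condition, there is an assignment $x^*$ such that*

$$\Delta_jf(x^*)\ge\ln(y_j/p_j)\quad\text{for every clause }c_j\text{ violated by }x^*, \tag{2}$$

*and*

$$f(x^*)\ge\mathbb E_Of-\ln\frac1{Z(y)},\qquad f(x^*)\ge\max f-\frac2{\pi_{\min}}\ln\frac{2^n}{Z(y)}. \tag{3}$$

*(b) For all $\mu$ and $\delta$, there is an assignment $x^*$ with $f(x^*)\ge\mathbb E_Of-M-\ln2$ and*

$$\sum_{j:\ x^*\text{ violates }c_j}\bigl(\delta-\Delta_jf(x^*)\bigr)^+\le2L_\delta .$$

The proof is in Appendix C. We apply the proposition to a small multiple of the expected remaining runtime. By Eq. (1), no assignment that violates a clause can then satisfy Eq. (2). Hence $x^*$ is a solution and $f(x^*)=0$, so Eq. (3) bounds the runtime.

## III. Main results

The proofs for this section are in Appendix D.

### A. General oracles

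**Theorem III.1.** *Suppose that $y$ satisfies Shearer's condition and that $y_j\ge p_je^{\gamma Q_j}$ for all $j$, where $\gamma>0$. Then, for every selection rule, oracle-based WalkSAT satisfies*

$$\mathbb E[T]\le\frac1\gamma\ln\frac1{Z(y)}.$$

*From an arbitrary initial assignment, $\mathbb E[T]\le\frac{2}{\gamma\pi_{\min}}\ln\frac{2^n}{Z(y)}$.*

Shearer's condition is open, so the theorem applies with some $\gamma>0$ whenever $(p_j)$ satisfies it. In terms of the loss, we obtain the following explicit bounds.

**Theorem III.2.** *For every formula, oracle and $\mu$, the following hold.*

*(a) If $L_\delta=0$ for some $\delta>0$, then $\mathbb E[T]\le QM/\delta$.*

*(b) If $L<1$, then*

$$\mathbb E[T]\le\frac{2Q(M+1)}{1-L}\Bigl(M+\ln\frac2{1-L}\Bigr).$$

*(c) Let $\delta>0$, and select violated clauses uniformly at random. Within $2Q(M+\ln2)/\delta$ expected flips, the algorithm visits an assignment violating at most $4QL_\delta/(\delta Q_{\min})$ clauses.*

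Part (a) is the counterpart of the Moser–Tardos theorem. Part (b) needs no slack and tolerates a positive loss. Its constant is optimal, since $x_1\wedge\neg x_1$ has $L=1$ for $\mu=0$. Part (c) also covers unsatisfiable formulas. It plays the role of the result of Harris and Srinivasan [6] that motivates the loss in Ref. [1].

### B. The uniform oracle

In a $k$-CNF formula, each clause contains exactly $k$ distinct variables.

**Theorem III.3.** *Let $k\ge2$ and let $D\ge1$ be a real number with $e(D+1)\le2^k$. Put*

$$\delta=\ln\frac{2^k}{e(D+1)}+\frac1{2(D+1)}.$$

*Let $\phi$ be a $k$-CNF formula in which either*

*(a) every clause shares variables with at most $D$ other clauses, or*

*(b) every variable occurs in at most $2D/k$ clauses.*

*Then, for every selection rule, uniform WalkSAT satisfies $\mathbb E[T]\le n/\delta$. From an arbitrary initial assignment, $\mathbb E[T]\le4kn/\delta$.*

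For example, $D+1\le2^k/3$ gives at most $11n$ expected flips, independently of $k$.

Both degree bounds are asymptotically optimal. By Theorems 1.1 and 1.2 of Ref. [9], there are unsatisfiable $k$-CNF formulas with $(2/e+O(k^{-1/2}))2^k/k$ occurrences per variable, and others with $(1/e+O(k^{-1/2}))2^k$ neighbors per clause. Moreover, for $k\ge3$, satisfiability is NP-complete at the smallest occurrence bound that admits an unsatisfiable formula [19]. Unless $\mathsf{RP}=\mathsf{NP}$, the constant $2/e$ therefore cannot be improved even for satisfiable formulas.

### C. General constraints

Consider bad events $B_1,\dots,B_m$ determined by nonempty sets $V_j$ of independent variables with finite domains. Two events are adjacent if they share a variable. The *single-variable MT algorithm* first samples all variables. It then repeatedly selects an event $B_j$ that occurs and resamples one uniformly random variable of $V_j$.

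**Theorem III.4.** *Suppose that $y$ satisfies Shearer's condition and that $y_j\ge\Pr[B_j]\,e^{\gamma|V_j|}$ for all $j$, where $\gamma>0$. Then, for every selection rule, the single-variable MT algorithm avoids all bad events within $\gamma^{-1}\ln(1/Z(y))$ expected steps.*

## IV. Conclusion and future work

The LLL loss gives performance guarantees for both solvers of Ref. [1], which offers a theoretical explanation for its effect on WalkSAT. We do not claim that the oracles trained there reach a loss below $1$.

Two questions remain. Without slack, our bound is quadratic in $M$ while the MT bound is linear, and we do not know whether this gap is necessary. Our proof also relies on the flipping rule through Eq. (1), so it does not cover variants of WalkSAT with greedy moves.

## Appendix A: Facts about Shearer's condition

The following facts use standard arguments [8, 13], which we include for completeness. They rest on the recursion

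$$Z_S=Z_{S\setminus j}-y_jZ_{S\setminus\Gamma^+(j)}\qquad(j\in S).$$

In particular, under Shearer's condition $Z_S$ is nonincreasing in $S$.

**Lemma A.1.**

*(a) Let $y$ satisfy Shearer's condition. Let $P$ be a set function with $P(\emptyset)=1$ and $P(S)\ge P(S\setminus j)-y_jP(S\setminus\Gamma^+(j))$ for all $j\in S$. Then $P(S)/Z_S(y)$ is nondecreasing in $S$.*

*(b) The vector $y^\mu$ satisfies Shearer's condition, and $Z_{S\setminus j}(y^\mu)\le(1+\mu_j)Z_S(y^\mu)$. In particular, $Z(y^\mu)\ge e^{-M}$.*

*(c) If $y'\ge y^\mu$ and $\sigma=\sum_j(y'_j-y^\mu_j)\Pi_j<1$, then $y'$ satisfies Shearer's condition and $Z(y')\ge(1-\sigma)e^{-M}$.*

*(d) If $y$ satisfies Shearer's condition and $0\le y'\le y$, then $Z_S(y')\ge Z_S(y)$ for all $S$.*

*Proof.* (a) Write $r(S)=P(S)/Z_S$. By induction on $|S|$, we have $r(S\setminus\Gamma^+(j))\le r(S\setminus j)$. Hence

$$P(S)\ge r(S\setminus j)\bigl(Z_{S\setminus j}-y_jZ_{S\setminus\Gamma^+(j)}\bigr)=r(S\setminus j)Z_S.$$

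(b) By induction, $Z_{S\setminus\Gamma^+(j)}\le Z_{S\setminus j}\Pi_j/(1+\mu_j)$. The recursion then gives $Z_S\ge Z_{S\setminus j}/(1+\mu_j)>0$.

(c) Move along the segment from $y^\mu$ to $y'$. As long as all $Z_S$ are nonnegative, they are all nonincreasing along it, because $\partial Z_S/\partial y_j=-Z_{S\setminus\Gamma^+(j)}$ for $j\in S$. On this part of the segment, (b) gives

$$Z_S\ge Z_S(y^\mu)-\sum_{j\in S}(y'_j-y_j^\mu)Z_{S\setminus\Gamma^+(j)}(y^\mu)\ge(1-\sigma)Z_S(y^\mu)>0.$$

Thus no $Z_S$ reaches zero, and the bound holds at $y'$.

(d) Let $R$ contain each $j$ independently with probability $y'_j/y_j$, read as $0$ if $y_j=0$. Then $Z_S(y')=\mathbb E\,Z_{S\cap R}(y)\ge Z_S(y)$. ∎

## Appendix B: Proof of Proposition II.1

We first assume that $w$ is uniform on $\Omega=\prod_v\mathbb Z_{r_v}$, where the $r_v$ are distinct primes. This assumption is removed in the last subsection. Put $N_j=\prod_{v\in V_j}r_v$.

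### 1. One subspace for each clause

Let $K$ be the fraction field of the ring of finite sums $\sum_s\alpha_st^s$ with complex coefficients and real exponents. For such a sum, let $\operatorname{ord}$ be the smallest exponent that occurs. Extend it to quotients by subtraction, and set $\operatorname{ord}0=\infty$. We work in the vector space $K^\Omega=\bigotimes_vK^{r_v}$.

For a variable $v$ and a value $b$, define the $r_v\times r_v$ matrix

$$A_{v,b}(\xi,z)=e^{2\pi i\xi z/r_v}\,t^{g_{v,b}(z)}.$$

It is a Fourier matrix times an invertible diagonal matrix, so it is invertible. With $e_\xi$ denoting the standard basis vectors, put

$$R_{v,b}^\xi=A_{v,b}^{-1}e_\xi e_\xi^{\mathsf T}A_{v,b},\qquad R_j^\xi=\bigotimes_{v\in V_j}R_{v,b_j(v)}^{\,\xi\bmod r_v}\quad(\xi\in\mathbb Z_{N_j}),$$

where $R_j^\xi$ acts as the identity on the other factors. These operators have two properties.

- For fixed $j$, the $R_j^\xi$ are projections that annihilate each other and sum to the identity. This uses the Chinese remainder theorem.
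- If $c_i$ and $c_j$ do not conflict, then every $R_i^\eta$ commutes with every $R_j^\xi$, since both use the same matrix $A_{v,b}$ on each shared variable.

For each $j$, independently choose a uniformly random starting point in $\mathbb Z_{N_j}$. For $s\ge0$, let $I_j(s)$ be the cyclic interval of length $\min(N_j,\lfloor sN_j\rfloor)$ starting there. Given $y$ satisfying Shearer's condition, define

$$W_j(s)=\bigcap_{\xi\in I_j(s)}\ker R_j^\xi,\qquad W_S=\bigcap_{j\in S}W_j(y_j),\qquad P(S)=\frac{\mathbb E\dim W_S}{|\Omega|}.$$

**Lemma B.1.** *Let $S$ be disjoint from $\Gamma^+(j)$. Let $U\subseteq W_S$ be a subspace, which may depend on all starting points. Then*

$$\mathbb E\bigl[\dim U-\dim(U\cap W_j(s))\bigr]\le sP(S)|\Omega|.$$

*Proof.* The quotient $U/(U\cap W_j(s))$ embeds in $W_S/(W_S\cap W_j(s))$, so it suffices to treat $U=W_S$. By commutation, $W_S$ is invariant under each $R_j^\xi$. Therefore

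$$W_S=\bigoplus_\xi R_j^\xi W_S.$$

Intersecting with $W_j(s)$ deletes exactly the summands with $\xi\in I_j(s)$. The interval is independent of $W_S$ and contains each $\xi$ with probability at most $s$. ∎

For $j\in S$, apply the lemma to $U=W_{S\setminus j}\subseteq W_{S\setminus\Gamma^+(j)}$ with $s=y_j$. This shows that $P$ satisfies the hypothesis of Lemma A.1(a). Hence

$$P([m])\ge Z(y),\qquad P(S)\le P([m])\,Z_S(y)/Z(y). \tag{B1}$$

### 2. Leading positions

Fix a total order on $\Omega$. The *leading position* of a nonzero vector $a\in K^\Omega$ is the first $w$ that minimizes $\operatorname{ord}a(w)-F(w)$. It is unchanged when $a$ is multiplied by a nonzero scalar. Let $\Lambda(U)$ be the set of leading positions of the nonzero vectors in a subspace $U$.

**Lemma B.2.** *We have $|\Lambda(U)|=\dim U$.*

*Proof.* A nonzero vector does not vanish at its leading position. Restriction to $\Lambda(U)$ is therefore injective on $U$, which gives $\dim U\le|\Lambda(U)|$.

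Conversely, consider a sum of nonzero vectors with distinct leading positions. Among the summands with the smallest value of $\min_w(\operatorname{ord}a(w)-F(w))$, take the one whose leading position comes first. At that position every other summand has strictly larger order, so the sum is nonzero. Thus vectors with distinct leading positions are linearly independent. ∎

**Lemma B.3.** *Every $w\in\Lambda(W_j(s))$ satisfies $\rho_j(w)>s$.*

*Proof.* For $s\ge1$ the subspace is zero, so assume $s<1$. Let $a\in W_j(s)$ have leading position $w$. After clearing denominators, all entries of $a$ are finite sums.

Fix the coordinates outside $V_j$ to those of $w$, and let $z$ range over the resulting $N_j$ points. Put

$$\tilde a(z)=a(z)\,t^{\sum_{v\in V_j}g_{v,b_j(v)}(z_v)},\qquad \chi(z)=\exp\Bigl(2\pi i\sum_{v\in V_j}z_v/r_v\Bigr).$$

The numbers $\chi(z)$ are distinct because the primes are distinct. Membership in $W_j(s)$ gives

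$$\sum_z\tilde a(z)\chi(z)^\xi=0\qquad\text{for all }\xi\in I_j(s). \tag{B2}$$

Let $\theta=\min_z\operatorname{ord}\tilde a(z)$, and let $\alpha(z)$ be the coefficient of $t^\theta$ in $\tilde a(z)$. Then $\alpha$ is a nonzero complex vector that also satisfies Eq. (B2). The exponents $\xi$ are $\lfloor sN_j\rfloor$ consecutive integers. By the Vandermonde determinant, $\alpha$ has at least $\lfloor sN_j\rfloor+1$ nonzero entries.

Put $\kappa=\operatorname{ord}a(w)-F(w)$. Since $w$ is the leading position, $\operatorname{ord}\tilde a(z)\ge\kappa+h_j(z)$, with equality at $z=w$. Every $z$ with $\alpha(z)\ne0$ therefore satisfies

$$\kappa+h_j(z)\le\theta\le\kappa+h_j(w).$$

More than $sN_j$ of the $N_j$ points thus have $h_j(z)\le h_j(w)$. ∎

### 3. The finite case

Let $W=W_{[m]}$ and $\Lambda=\Lambda(W)$. By Lemma B.3, every $w\in\Lambda$ satisfies $\rho_j(w)>y_j$ for all $j$. By Lemma B.2 and Eq. (B1), $\mathbb E|\Lambda|\ge Z(y)|\Omega|$. The functions $\rho_j$ do not depend on the starting points, so part (a) follows.

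For part (b), take $y=y^\mu$. The set $\Lambda(W\cap W_j(s))$ lies in $\Lambda$ and contains no point with $\rho_j\le s$. Lemmas B.2 and B.1, followed by Eq. (B1) and Lemma A.1(b), give

$$\mathbb E\,\bigl|\{w\in\Lambda:\rho_j(w)\le s\}\bigr|\le sP([m]\setminus\Gamma^+(j))|\Omega|\le s\,\Pi_j\,\mathbb E|\Lambda|.$$

Integrate against $ds/s$ from $y_j$ to $\max(y_j,e^\delta p_j)$, and sum over $j$. Since $\rho_j>y_j$ on $\Lambda$, this yields

$$\mathbb E\sum_{w\in\Lambda}\sum_j\ln^+\frac{e^\delta p_j}{\rho_j(w)}\le L_\delta\,\mathbb E|\Lambda|.$$

By Markov's inequality, the expected number of points of $\Lambda$ at which the inner sum is at most $2L_\delta$ is at least $\mathbb E|\Lambda|/2\ge e^{-M}|\Omega|/2$. This proves part (b).

### 4. General distributions

Choose distinct primes $r_v$. For each $v$, draw $r_v$ independent copies of $w_v$, indexed by $\mathbb Z_{r_v}$. Given these samples, the finite case applies to the grid that they form. Let $w$ be the grid point with index $(0,\dots,0)$, and let $\hat\rho_j$ be its quantiles computed within the grid.

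Both assertions of the proposition have the form $\Pr[\rho\in C]\ge\beta$ with $C\subseteq[0,1]^m$ closed. By the finite case and the symmetry among grid points, $\Pr[\hat\rho\in C]\ge\beta$.

Given $w$, the quantity $\hat\rho_j$ is an average of indicators. All but a fraction $\sum_v1/r_v$ of them have conditional mean $\rho_j(w)$. Two of them are conditionally independent unless their indices agree in a coordinate of $V_j$. Hence $\hat\rho_j-\rho_j(w)\to0$ in probability as $\min_vr_v\to\infty$. Since $C$ is closed, $\Pr[\rho(w)\in C]\ge\beta$. ∎

## Appendix C: Proof of Proposition II.2

### 1. Exponential noise

**Lemma C.1.** *Let $\pi$ be a positive probability vector, and let the $w_b$ be independent exponential variables with rates $\pi_b$. For a real vector $u$, put $\bar u=\sum_b\pi_bu_b$. Then*

$$\Pr\bigl[w_b-u_b=\min_a(w_a-u_a)\bigr]\le\pi_be^{u_b-\bar u}, \tag{C1}$$

$$\mathbb E\exp\bigl(\min_a(w_a-u_a)-\min_aw_a\bigr)=e^{-\bar u}. \tag{C2}$$

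*Proof.* We have $\Pr[w_a\ge s]\le e^{-\pi_as}$ for every real $s$. Given $w_b=s$, the event in Eq. (C1) therefore has probability at most

$$\prod_{a\ne b}e^{-\pi_a(s+u_a-u_b)}=e^{-(1-\pi_b)s}\,e^{u_b-\bar u}.$$

Integrating against $\pi_be^{-\pi_bs}\,ds$ proves Eq. (C1).

For Eq. (C2), fix a value $b$. Adding a constant to $u$ multiplies both sides by the same factor, so assume $u_b=0$. Put $d_a=w_a-w_b$. Integrating out $w_b\ge-\min_ad_a$ shows that $d$ has density

$$q(d)=\Bigl(\prod_a\pi_a\Bigr)\exp\Bigl(\min_ad_a-\sum_a\pi_ad_a\Bigr)$$

on the hyperplane $d_b=0$. The left side of Eq. (C2) equals $e^{-\bar u}\int q(d-u)\,\mathrm dd=e^{-\bar u}$. ∎

### 2. The perturbed maximum

Let $w_v=(w_{v,b})_b$ consist of independent exponential variables with rates $\pi_v(b)$. We apply Proposition II.1 with

$$g_{v,b}=w_{v,b}-\min_aw_{v,a}\ge0,\qquad F(w)=\max_x\Bigl(f(x)-\sum_vg_{v,x_v}\Bigr).$$

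**Lemma C.2.** *If $x$ attains the maximum in $F(w)$ and violates $c_j$, then $\rho_j(w)\le p_je^{\Delta_jf(x)}$.*

*Proof.* Let $w'$ agree with $w$ outside $V_j$. Using $x$ as a candidate in $F(w')$ gives

$$h_j(w')\ge f(x)-\sum_{v\notin V_j}g_{v,x_v}(w_v)=h_j(w).$$

Equality requires $x$ to be a maximizer for $w'$ as well. In that case, for each $v\in V_j$, the value $x_v$ minimizes $w'_{v,b}-f(x^{v\leftarrow b})$ over $b$, where $x^{v\leftarrow b}$ is $x$ with coordinate $v$ set to $b$. These events are independent across $v$. By Eq. (C1), their probabilities are at most $\pi_v(x_v)e^{f(x)-\mathbb E_vf(x)}$. Multiplying these bounds proves the claim. ∎

**Lemma C.3.** *We have $\mathbb E\,e^{-F}\le e^{-\mathbb E_Of}$.*

*Proof.* Fix $w_1,\dots,w_{n-1}$ and put

$$u_b=\max_{x:\,x_n=b}\Bigl(f(x)-\sum_{v<n}g_{v,x_v}\Bigr).$$

Then $F=\max_b(u_b-g_{n,b})$. By Eq. (C2), the mean of $e^{-F}$ over $w_n$ is $e^{-\bar u}$. An average of maxima is at least the maximum of the averages, so

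$$\bar u\ge\max_{x_1,\dots,x_{n-1}}\Bigl(\mathbb E_nf(x)-\sum_{v<n}g_{v,x_v}\Bigr).$$

The claim follows by induction on $n$, applied to $\mathbb E_nf$. ∎

### 3. Completing the proof

Let $\mathcal A$ be the event in part (a) or part (b) of Proposition II.1, as appropriate. Among all assignments that attain $F(w)$ for some $w\in\mathcal A$, choose $x^*$ with the largest value of $f$. Lemma C.2 gives the required statement about $\Delta_jf(x^*)$ in both parts.

Since $g\ge0$, we have $F\le f(x^*)$ on $\mathcal A$. Lemma C.3 therefore gives

$$\Pr[\mathcal A]\,e^{-f(x^*)}\le e^{-\mathbb E_Of}.$$

This proves part (b) and the first inequality in Eq. (3).

For the second inequality, let $x$ maximize $f$. On $\mathcal A$, we have

$$\sum_vw_{v,x_v}\ge\sum_vg_{v,x_v}\ge f(x)-F\ge f(x)-f(x^*).$$

Also $\mathbb E\exp(\pi_{\min}w_{v,b}/2)\le2$ for all $v$ and $b$. Markov's inequality now gives

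$$Z(y)\le\Pr[\mathcal A]\le2^n\exp\bigl(-\tfrac{\pi_{\min}}2(f(x)-f(x^*))\bigr),$$

which is the claim. ∎

## Appendix D: Proofs of the runtime bounds

### 1. Proof of Theorem III.1

Theorem III.1 is the case $\psi=0$ of the following lemma.

**Lemma D.1.** *Let $y$ satisfy Shearer's condition and let $\gamma>0$. Let $\psi$ be a function on assignments such that*

$$\gamma Q_j+\Delta_j\psi(x)\le\ln(y_j/p_j)\quad\text{whenever }x\text{ violates }c_j.$$

*Then, for every selection rule,*

$$\gamma\,\mathbb E[T]\le\ln\frac1{Z(y)}+\max\psi-\mathbb E_O\psi.$$

*From an arbitrary initial assignment,*

$$\gamma\,\mathbb E[T]\le\frac2{\pi_{\min}}\ln\frac{2^n}{Z(y)}+\max\psi-\min\psi.$$

*Proof.* Fix an integer $N\ge1$. Let $\tau(x)$ be the supremum of $\mathbb E[\min(T,N)]$ over all selection rules, starting from $x$. Then $\tau$ vanishes on solutions.

If $x$ is not a solution, conditioning on the first step gives

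$$\tau(x)\le1+\max_j\mathbb E\tau(x'),$$

where $j$ ranges over the violated clauses and $x'$ results from a step at $c_j$. By Eq. (1), some violated clause has $\Delta_j\tau(x)\le Q_j$.

Take $0<\gamma'<\gamma$ and $f=\gamma'\tau+\psi$. Every assignment that is not a solution then violates a clause with $\Delta_jf(x)<\ln(y_j/p_j)$. The assignment $x^*$ of Proposition II.2(a) must therefore be a solution, and $f(x^*)=\psi(x^*)\le\max\psi$. Insert this into Eq. (3), and let $\gamma'\to\gamma$ and $N\to\infty$. ∎

### 2. Proof of Theorem III.2

(a) Apply Theorem III.1 with $y=y^\mu$ and $\gamma=\delta/Q$.

(b) Note that $M+L\ge\sum_jp_j\Pi_j>0$. Put

$$\eta=\frac{1-L}{2(M+L)},\qquad y'_j=\max\bigl(y_j^\mu,(1+\eta)p_j\bigr).$$

Then

$$\sum_j(y'_j-y^\mu_j)\Pi_j\le L+\eta\sum_jp_j\Pi_j\le\frac{1+L}2.$$

By Lemma A.1(c), $y'$ satisfies Shearer's condition and $Z(y')\ge e^{-M}(1-L)/2$. Apply Theorem III.1 with

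$$\gamma=\frac{\ln(1+\eta)}Q\ge\frac{\eta}{Q(1+\eta)}\ge\frac{1-L}{2Q(M+1)}.$$

(c) Let $B=4QL_\delta/(\delta Q_{\min})$, and let $T'$ be the first time at which $\phi(x)\le B$. Put $\tau(x)=\mathbb E_x[\min(T',N)]$ for uniform clause selection, and let $f=\delta\tau/(2Q)$. Take $x^*$ from Proposition II.2(b).

Suppose that $\phi(x^*)>B$. Then one step from $x^*$ decreases $\tau$ by at most $1$ in expectation. By Eq. (1),

$$\frac{\delta\,\phi(x^*)}{2Q}\ge\sum_{j:\ x^*\text{ violates }c_j}\frac{\Delta_jf(x^*)}{Q_j}\ge\frac{\delta\,\phi(x^*)}Q-\frac{2L_\delta}{Q_{\min}}.$$

This implies $\phi(x^*)\le B$, a contradiction. Hence $f(x^*)=0$ and $\mathbb E_Of\le M+\ln2$. Let $N\to\infty$. ∎

### 3. Proof of Theorem III.3

Use the graph in which exactly the conflicting clauses are adjacent. Put $\mu_j=1/D$, $y=y^\mu$ and $\lambda=\ln(1+1/D)$. The inequality $\ln(1+u)\le u-u^2/(2(1+u))$ for $u\ge0$ gives $\lambda D\le1-1/(2(D+1))$. Therefore

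$$\ln\frac{y_j}{p_j}=\ln\frac{2^k}{D+1}-\lambda|\Gamma(j)|\ge\delta+\lambda\bigl(D-|\Gamma(j)|\bigr).$$

Since $Q_j=k/2$, Lemma D.1 applies with $\gamma=2\delta/k$ to any $\psi$ satisfying

$$\Delta_j\psi(x)\le\lambda\bigl(D-|\Gamma(j)|\bigr)\quad\text{whenever }x\text{ violates }c_j. \tag{D1}$$

In case (a), take $\psi=0$. Each variable occurs at most $D+1\le2D$ times, so $M=m/D\le2n/k$.

In case (b), let $d_{v,b}$ be the number of clauses with $v\in V_j$ and $b_j(v)=b$. Take

$$\psi(x)=\frac\lambda2\sum_v\bigl(d_{v,x_v}-d_{v,\neg x_v}\bigr).$$

If $x$ violates $c_j$, then $|\Gamma(j)|\le\sum_{v\in V_j}d_{v,\neg x_v}$ and

$$\Delta_j\psi(x)=\lambda\sum_{v\in V_j}\Bigl(\frac{d_{v,0}+d_{v,1}}2-d_{v,\neg x_v}\Bigr).$$

As $d_{v,0}+d_{v,1}\le2D/k$, this proves Eq. (D1). Moreover, $km\le2Dn/k$ gives $|\psi|\le\lambda km/2\le n/k$ and $M\le2n/k^2\le n/k$.

In both cases $\mathbb E_O\psi=0$ and $\ln(1/Z(y))\le M$. The first bound of Lemma D.1 is therefore at most $M+\max\psi\le2n/k$. The second is at most $4(n\ln2+M)+2\max|\psi|\le8n$. Dividing by $\gamma$ completes the proof. ∎

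### 4. Proof of Theorem III.4

Discard all values of probability zero. Split each nonempty event $B_j$ into the partial assignments on $V_j$ that it forbids, and regard each of these as a clause. Give a clause of probability $p$ the weight $y_jp/\Pr[B_j]$. Declare two clauses adjacent if their events coincide or are adjacent. Conflicting clauses are then adjacent.

An independent set contains at most one clause from each event. For any set $S$ of clauses, the polynomial $Z_S$ of the new weights therefore equals $Z(y')$ for some $0\le y'\le y$. By Lemma A.1(d), it is at least $Z(y)>0$. Thus the new weights satisfy Shearer's condition.

A step at $B_j$ decreases a function $f$ by $\Delta_jf(x)/|V_j|$ in expectation. The proof of Lemma D.1, with $\psi=0$ and $|V_j|$ in place of $Q_j$, now gives the stated bound. ∎
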